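# Limits of Parallel Constraint-Based Causal Learning: Worst-Case Bounds for Sparse Structures with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to learn causal structure over many variables is to learn on overlapping subsets in parallel, and then settle the remaining edges using the full data. We determine how much parallelism this, or any other constraint-based method, can achieve in the worst case. We allow latent common causes, but not selection bias or feedback. We assume error-free independence tests on $n$ variables, faithful to a maximal ancestral graph whose degree is at most a known constant $d$.

For $d\ge4$ and $r\le n/\log n$, learning the equivalence class in $r$ parallel rounds takes $2^{\Theta(n/r)}$ tests. A polynomial number of tests therefore requires $\Omega(n/\log n)$ rounds, and we give a randomized polynomial-time algorithm that matches this. The lower bound holds for deciding a single edge. It holds even if the learner is given a causal order and the correct output for every subset of at most $(1-\varepsilon)n$ variables, for any fixed $\varepsilon>0$. For $d\le3$, two rounds of polynomially many tests suffice.

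## 1 INTRODUCTION

When a dataset has very many variables, we would like to share the work of learning its causal structure among many processors. Danks (2003) proposed a way to do so in the presence of latent variables. One learns a structure for each of several overlapping subsets, integrates the results, and uses the complete data to check the edges that remain uncertain. He left open how much this saves, and how the subsets should be chosen so that little checking remains.

To answer these questions, we need to know how much of the learning problem is sequential. We measure this by counting rounds. A *test* asks whether $X\perp\!\!\!\perp Y\mid\mathbf S$ and receives the correct answer. In each *round*, an algorithm submits a batch of tests, which may depend on the answers from earlier rounds. The algorithm has no other access to the data. It may be randomized, and must succeed with probability at least $2/3$.

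Let $\mathbf V$ be the set of $n$ observed variables. We assume throughout that their distribution is the marginal of one that is Markov and faithful to a directed acyclic graph (DAG). The DAG may have latent variables, and there is no selection bias. The observed independencies are then represented by a maximal ancestral graph (MAG) $M$ over $\mathbf V$, and the goal is to learn its equivalence class. We assume that each variable has at most $d$ neighbors in $M$, for a known constant $d$. Polynomials and implied constants may depend on $d$, and logarithms are to base 2.

Our questions are:

1. How many tests are needed, in the worst case, to learn the structure over $\mathbf V$ in $r$ rounds?
2. How far can prior learning on subsets reduce that number?

Without latent variables, one round of $O(n^{d+2})$ tests is enough, because two nonadjacent variables are separated by the parents of one of them. With latent variables, polynomially many tests are still enough (Claassen, *et al.*, 2013). One might therefore expect a few rounds to suffice here too.

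They do not. For $d\ge4$ and $r\le n/\log n$, the answer to question 1 is $2^{\Theta(n/r)}$. For question 2, subsets of up to $(1-\varepsilon)n$ variables can affect only the constant in this exponent, however many are used and however they are chosen. Section 3 gives the lower bound. Section 4 gives the matching algorithm, and shows that four is the smallest degree at which the problem arises. We first describe the existing strategies.

## 2 LEARNING STRATEGIES

There are two main strategies for parallel learning. One runs the tests of a standard algorithm in batches (e.g., Le, *et al.*, 2015). The other divides the variables, as in Danks (2003) and in later work by Shah, *et al.* (2024) and Li, *et al.* (2026). Complete procedures for integrating the subset outputs are now known (Tillman, *et al.*, 2008; Triantafillou & Tsamardinos, 2015), but they can only extract what those outputs contain.

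Latent variables make both strategies harder, because separating sets can be large even at bounded degree (see Chen, *et al.*, 2021). The FCI algorithm (Spirtes, *et al.*, 2000) may try exponentially many such sets. The FCI+ algorithm of Claassen, *et al.* (2013) needs only $O(n^{2(d+2)})$ tests, because it builds new separating sets out of those already found. Its authors observe that it may have to remove one edge before it can remove another. We show that long chains of this kind are unavoidable for every algorithm that makes polynomially many tests.

Published lower bounds concern the total number of tests (Mokhtarian, *et al.*, 2024; Monés, *et al.*, 2026), or rounds of interventions (Choo & Shiragur, 2023). We know of no published lower bound on rounds in our setting.

We use the following terms from Richardson & Spirtes (2002) and Zhang (2008a).

- Graphs have edges $\to$ and $\leftrightarrow$, and vertices joined by $\leftrightarrow$ are *spouses*. We write $an(\mathbf S)$ for the ancestors of $\mathbf S$, including $\mathbf S$ itself. A graph is *ancestral* if it has no directed cycle and no vertex is an ancestor of one of its spouses.
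- An interior vertex of a path is a *collider* if both of its edges on the path have arrowheads at it. A path *connects* its endpoints given $\mathbf S$ if its colliders are in $an(\mathbf S)$ and its non-colliders are outside $\mathbf S$. If no path does, then $\mathbf S$ *separates* the two vertices.
- A *MAG* is an ancestral graph in which every nonadjacent pair can be separated. Two MAGs are *equivalent* if they have the same separations.
- The *partial ancestral graph* (PAG) of a MAG shows the endpoint marks shared by all equivalent MAGs, with circles elsewhere. We write $*$ for an arbitrary mark. A three-vertex path is *unshielded* if its endpoints are nonadjacent.

Danks (2003) works with partially oriented inducing path graphs. These have the same adjacencies as PAGs, so our lower bound applies to them as well.

## 3 THE LIMITS OF SUBSET LEARNING

### 3.1 The Lower Bound

We construct graphs that contain a sequence of switches. A test reveals nothing about a switch unless its conditioning set closes all of the earlier ones.

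Fix $p\ge2$, $h\ge1$, and a vector $b\in\{0,1\}^{h+1}$. The graph $M_b$ has vertices $L_1,\dots,L_p$ and $A_j,F_j,X_j$ for $1\le j\le h+1$. It also has a primed copy of each of these, and *switches* $U_1,\dots,U_h$. It has the following edges, together with their mirror images under the exchange of primed and unprimed vertices:

$$L_1\leftrightarrow\cdots\leftrightarrow L_p\leftrightarrow A_1\leftrightarrow\cdots\leftrightarrow A_{h+1},\qquad A_j\leftrightarrow X_j,$$

$$L_i\to L'_{i+1}\ \ (i<p),\qquad L_p\to F'_1,\qquad A_j\to F'_j,$$

$$F_1\to X_1\to F_2\to X_2\to\cdots\to F_{h+1}\to X_{h+1}.$$

The remaining edges depend on $b$:

- For $j\le h$, we have $X_j\leftarrow U_j\to X'_j$ if $b_j=0$, and $X_j\leftrightarrow U_j\leftrightarrow X'_j$ if $b_j=1$.
- The edge $X_{h+1}\leftrightarrow X'_{h+1}$ is present iff $b_{h+1}=1$.

There are $2p+7h+6$ vertices in all. Switch $j$ is *open* given $\mathbf S$ if either $b_j=0$ and $U_j\notin\mathbf S$, or $b_j=1$ and $U_j\in\mathbf S$. Otherwise it is *closed*. The key property is the following. (Proofs of all results are in the Appendix.)

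**Lemma 1:** Every $M_b$ is a MAG of degree at most four. Moreover, $M_b$ and $M_c$ give the same answer to every test with conditioning set $\mathbf S$ if either

(a) $\mathbf S$ omits some $L_l$ or $L'_l$ with $l<p$; or

(b) some switch $i$ is open given $\mathbf S$ in $M_b$, and $b$ and $c$ agree in their first $i$ coordinates.

Part (a) hides $b$ from every subset with fewer than $2p$ variables. Part (b) forces a learner with the full data to discover $b$ from left to right. To advance $t$ places in one round, it must guess $t$ bits.

**Theorem 1:** Let $k\ge2$ and $n\ge k+15$. There is a family of MAGs on $n$ variables, all of degree at most four, with the following properties.

(i) Its members have a common topological order, and have the same independencies on every set of at most $k$ variables.

(ii) For one fixed pair of variables, any $r$-round algorithm that decides whether they are adjacent, with probability at least $2/3$ on each member, makes at least

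$$\tfrac16\cdot 2^{\lfloor (n-k-8)/(7r)\rfloor}$$

tests in the worst case.

By (i), the bound is unaffected if the learner is given the causal order and the correct output for every subset of at most $k$ variables. Since we give away all such subsets, no method of choosing or integrating them can avoid the bound.

The step from Lemma 1 to Theorem 1 is a layering argument of the kind used by Karp, *et al.* (1988). The resulting search problem resembles the LeadingOnes problem (Droste, *et al.*, 2006). Our contribution is to realize it by the separations of a bounded-degree graph.

### 3.2 A Sample Run

Suppose $h=2$, and we want to know whether $X_3$ and $X'_3$ are adjacent. Let $\mathbf B_j$ be the set of proper ancestors of $X_j$ and $X'_j$ that are not switches. This set does not depend on $b$.

We first test $X_1$ against $X'_1$ given $\mathbf B_1$. They are independent iff $b_1=1$. Suppose they are dependent, so that $U_1$ is a common cause. We next test $X_2$ against $X'_2$ given $\mathbf B_2\cup\{U_1\}$, which reveals $b_2$. Now that we know how to close both switches, one more test settles the edge.

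Had we left $U_1$ out of the second test, we would have found a dependence whatever the value of $b_2$. The reason is the path

$$X_2\leftrightarrow A_2\leftrightarrow A_1\leftrightarrow X_1\leftarrow U_1\to X'_1\leftrightarrow A'_1\leftrightarrow A'_2\leftrightarrow X'_2 .$$

We can merge the three steps into one round by trying every setting of the switches, but each additional switch doubles the cost of doing so.

## 4 PARALLELIZABLE LEARNING

We now show that no bounded-degree structure is essentially harder than these. The difficulty is that guessing the neighbors of $t$ variables costs $n^{\Theta(t)}$, whereas matching Theorem 1 allows only $2^{O(t)}$. We will therefore guess only orientations, for which there are $2^{O(n)}$ possibilities in all.

The first round consists of every test with $|\mathbf S|\le d+1$. Call a pair *hidden* if it is nonadjacent in $M$ but is not separated in this round. An *arc* is an ordered pair of variables.

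**Lemma 2:** From the first round, we can compute in polynomial time a set $C$ of arcs and a chain $\mathbf V_0\subset\cdots\subset\mathbf V_m=\mathbf V$ such that:

(a) $C$ contains every directed edge of $M$, and each arc in $C$ joins variables adjacent in $M$;

(b) if $(U,W)\in C$ and $W\in\mathbf V_i$, then $U\in\mathbf V_i$;

(c) no hidden pair meets $\mathbf V_0$, and $|\mathbf V_{i+1}\setminus\mathbf V_i|\le d$ for all $i<m$.

By (a) and (b), each $\mathbf V_i$ is closed under ancestors. The subgraph of $M$ on $\mathbf V_i$ is therefore the MAG for that subset. Let $P_i$ be its PAG.

For a set of arcs $\omega$, let $\mathbf S_\omega(X,Y)$ be the set of variables, other than $X$ and $Y$, from which $X$ or $Y$ can be reached along arcs of $\omega$. An arc $(U,W)$ is *allowed* by a PAG $P$ if $P$ has an edge between $U$ and $W$ with no arrowhead at $U$. We say that $\omega$ *fits* $P$ if:

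- all of its arcs are allowed by $P$, and it contains every directed edge of $P$;
- for every unshielded non-collider $\langle A,U,B\rangle$ of $P$, it contains $(U,A)$ or $(U,B)$; and
- it never contains both $(U,W)$ and $(W,U)$.

These conditions are local, and do not require $\omega$ to come from a MAG. They are nevertheless enough to produce separating sets.

**Lemma 3:** Let $X$ and $Y$ be nonadjacent in a MAG with PAG $P$. Then $\mathbf S_\omega(X,Y)$ separates them if either (a) $\omega$ is the set of all arcs allowed by $P$, or (b) $\omega$ fits $P$.

Part (a) is the familiar use of possible ancestors (cf. Perković, *et al.*, 2018). It lets us climb one step of the chain in one round.

**Lemma 4:** There is a deterministic polynomial-time procedure **Next** such that $\mathbf{Next}(P_i)$ is a list of tests within $\mathbf V_{i+1}$ whose answers determine $P_{i+1}$, in polynomial time.

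To climb many steps at once, we try random sets of arcs. Let $\Omega_i$ consist of the sets $\omega\subseteq C$ that contain no two opposite arcs, and whose restriction to $\mathbf V_l$ fits $P_l$ for every $l\le i$.

**Speculative FCI Algorithm:**

*Input:* The variables $\mathbf V$, the degree bound $d$, and a positive integer $t$.

*Output:* The PAG of $M$.

1. Run the first round. Compute $C$, the chain, and $P_0$. Set $i=0$.
2. While $i<m$, perform the following *stage*:
   - a. Draw $2dn\cdot2^t$ independent uniform samples from $\Omega_i$.
   - b. In one round, test every pair $X,Y$ given $\mathbf S_\omega(X,Y)$, for every sample $\omega$.
   - c. For each sample $\omega$ and each $j<m$, remove from the complete graph on $\mathbf V_j$ the edges between pairs separated by the tests for $\omega$. Orient the result by the FCI rules, using those separating sets, to obtain $P_j^\omega$.
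   - d. In one round, run all of the lists $\mathbf{Next}(P_j^\omega)$.
   - e. While $i<m$ and $P_i^\omega=P_i$ for some sample $\omega$, compute $P_{i+1}$ from the answers and increase $i$ by one.
3. Return $P_m$.

The analysis follows the sampling idea of Clarkson (1995). If a reasonable fraction of $\Omega_i$ remains valid far up the chain, then some sample takes us that far. If not, the step at which we stop eliminates nearly all of $\Omega_i$.

**Theorem 2:** Fix $d\ge1$. For every $r\ge1$, the PAG of a MAG of degree at most $d$ can be learned in at most $r$ rounds, using $2^{4dn/r}\,\mathrm{poly}(n)$ tests and time. The algorithm never returns a wrong PAG, and it reports failure with probability at most $2^{-n}$.

Theorems 1 and 2 together answer both of our questions.

**Corollary 1:** Fix $d\ge4$ and $\varepsilon>0$, and consider learning the PAG of a MAG of degree at most $d$. The following hold in the worst case, whether or not the learner is given the PAGs of all subsets of at most $(1-\varepsilon)n$ variables.

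(a) For $r\le n/\log n$, the optimal number of tests in $r$ rounds is $2^{\Theta(n/r)}$.

(b) With polynomially many tests, $\Omega(n/\log n)$ rounds are necessary and $\lceil n/\log n\rceil$ rounds are sufficient.

The condition $d\ge4$ cannot be weakened.

**Theorem 3:** The PAG of a MAG of degree at most three can be learned deterministically in two rounds, using polynomially many tests and polynomial time.

## 5 CONCLUSION

Learning on overlapping subsets may well be effective for particular structures. However, once latent variables are allowed and the degree reaches four, it cannot guarantee a short final check. In the worst case, every constraint-based method needs either a nearly linear number of rounds or a superpolynomial number of tests.

Several questions remain. Our bounds match only up to the constant in the exponent, and we have not matched them when the subsets contain $n-o(n)$ variables. The polynomial in Theorem 2 has degree $O(d^2)$, so the algorithm is not practical as it stands, and we have not extended it to selection bias.

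Finally, the lower bound concerns learners that see only independence verdicts. Score-based methods, and methods that use parametric assumptions, have other information. It is open how far that information can shorten the sequence of steps.

## Appendix

We use five published facts. A *collider path* is a path whose interior vertices, if any, are all colliders.

**Fact 1** (Richardson & Spirtes, 2002, Lemma 3.13 and Corollary 3.15): In an ancestral graph, a path connecting $X$ and $Y$ given $\mathbf S$ lies in $an(\mathbf S\cup\{X,Y\})$. Conversely, $X$ and $Y$ are connected given $\mathbf S$ if some path between them has its non-colliders outside $\mathbf S$ and its colliders in $an(\mathbf S\cup\{X,Y\})$.

The converse also holds for walks, with the conditions imposed on each interior occurrence of a vertex. Following tails along such a walk shows that all its vertices are in $an(\mathbf S\cup\{X,Y\})$. We can then cut out loops, since a merged occurrence is a non-collider only if one of the original occurrences was.

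Fact 1 has two immediate consequences when $\mathbf S$ separates $X$ and $Y$:

(1a) $\mathbf S\cup\{U\}$ separates them, for any $U\in an(\mathbf S\cup\{X,Y\})\setminus\{X,Y\}$.

(1b) $\mathbf S\cap an(X,Y)$ separates them.

**Fact 2** (Richardson & Spirtes, 2002, Theorem 4.2; Maathuis & Colombo, 2015, Lemma 4.1): An ancestral graph is a MAG iff no nonadjacent $X,Y$ are joined by a collider path within $an(X,Y)$. Let $D(Y,X)$ be the set of vertices other than $Y$ that are joined to $Y$ by a collider path within $an(X,Y)$. If $X$ and $Y$ are nonadjacent in a MAG, then $X\notin D(Y,X)$, and each of $D(Y,X)$ and $an(X,Y)\setminus\{X,Y\}$ separates them.

**Fact 3** (Zhang, 2008a; for the running time, see Claassen, *et al.*, 2013): Given the adjacencies of a MAG and any one separating set for each nonadjacent pair, the FCI orientation rules return its PAG in polynomial time. They consult the set for $A,B$ only to ask whether it contains $U$, and only in two cases:

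- $\langle A,U,B\rangle$ is unshielded; or
- there is a discriminating path $\langle A,Q_1,\dots,Q_s,U,B\rangle$, in which $s\ge1$ and every $Q_l$ is a collider and a parent of $B$.

**Fact 4** (Zhang, 2008a, Lemmas A.1 and 4.1; Maathuis & Colombo, 2015, Lemma 7.5): In a PAG:

(a) if $Z\mathrel{*\!\!\to}W\mathrel{\circ\!\!-\!\!*}U$, then $Z\mathrel{*\!\!\to}U$;

(b) the edges with two circles form a chordal graph;

(c) if allowed arcs lead from $U$ to $W$, then there is no edge $W\mathrel{*\!\!\to}U$.

**Fact 5** (Zhang, 2008b, Lemma 26): If $X$ and $Y$ are connected given $\mathbf S$ in a MAG, then its PAG has a path between them on which each interior vertex is one of the following:

- a collider with a directed path in the PAG (possibly of length zero) to $\mathbf S$; or
- a *definite non-collider* outside $\mathbf S$, that is, a vertex that has a tail on one of its two path edges, or has circles on both and nonadjacent neighbors on the path.

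**Proof of Lemma 1:** The degree bound and the absence of directed cycles can be read from the list of edges.

*The graph is ancestral.* Each $A_j$ has no parents, and its proper descendants are primed $F$'s and $X$'s, while its spouses are unprimed. The only descendant of $L_l$ among $L_{l+1},L'_{l+1}$ is $L'_{l+1}$, and directed edges among the $L$'s increase the index. A switch with spouses has no directed edges, and $X_{h+1},X'_{h+1}$ have no children. By symmetry, this covers every bidirected edge.

*The graph is maximal.* Suppose a collider path has a nonempty interior, all of whose vertices are ancestors of an endpoint.

A switch cannot be interior, since it has either no arrowheads or no children. Nor can $X_{h+1}$ or $X'_{h+1}$. If $F_j$ or $F'_j$ were interior, its two parents would be the endpoints, and it is an ancestor of neither.

So the interior lies on one side, say the unprimed one, and consists of $L$'s, $A$'s, and $X_j$'s with $j\le h$. Each endpoint is a parent or spouse of one of these. It is therefore unprimed, a switch, or an $L'$. No such vertex is a proper descendant of an $A_j$, so no $A_j$ is interior.

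Two cases remain. If the interior is a single $X_j$, then the endpoints are among $A_j,F_j,U_j$, none of which descends from $X_j$. Otherwise the interior is a segment of $L$'s, with largest index $l$. Each endpoint is then $L_{l+1}$, $A_1$, or an $L$ or $L'$ of index below $l$, and none of these descends from $L_l$. Both cases are contradictions, so $M_b$ is a MAG by Fact 2.

*The answers agree.* In case (a), put $i=0$ and assume by symmetry that $L_l\notin\mathbf S$. For $i<j\le h+1$, define a path $\beta_j$. In case (a), it is

$$X_j\leftrightarrow A_j\leftrightarrow\cdots\leftrightarrow L_l\to L'_{l+1}\leftrightarrow\cdots\leftrightarrow A'_j\leftrightarrow X'_j .$$

In case (b), it is

$$X_j\leftrightarrow A_j\leftrightarrow\cdots\leftrightarrow A_i\leftrightarrow X_i\mathrel{\leftarrow\!\!*}U_i\mathrel{*\!\!\to}X'_i\leftrightarrow A'_i\leftrightarrow\cdots\leftrightarrow A'_j\leftrightarrow X'_j .$$

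This path is in both graphs and has arrowheads at both ends. Its middle vertex, $L_l$ or $U_i$, is either a non-collider outside $\mathbf S$ or a collider in $\mathbf S$. Every other interior vertex is a collider in $an(X_j,X'_j)$.

Suppose a path connects $Y$ and $Z$ given $\mathbf S$ in $M_b$. Wherever it crosses between $X_j$ and $X'_j$ with $j>i$, whether through $U_j$ or by a direct edge, replace that piece by $\beta_j$. If an endpoint is a switch, use the corresponding edge of $M_c$, which also has an arrowhead at its other end. The result is a walk in $M_c$. Every retained interior occurrence keeps its collider status, so all non-colliders on the walk are outside $\mathbf S$.

A switch that is a collider on the walk is in $\mathbf S$. For the middle of $\beta_j$ this was noted above, and on the original path it holds because such a switch has no children.

Any other collider is in $an(\mathbf S\cup\{Y,Z\})$ in $M_b$, because by Fact 1 the original path lies in that set. Switches have no parents, so the directed path witnessing this contains no switch, and it is also in $M_c$.

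By Fact 1 for walks, $Y$ and $Z$ are connected given $\mathbf S$ in $M_c$. The hypotheses are symmetric in $b$ and $c$, so the converse holds too. ■

**Proof of Theorem 1:** Take $p=\lfloor k/2\rfloor+1$ and $h=\lfloor(n-k-8)/7\rfloor$. Then $2p+7h+6\le n$, and we add isolated vertices to reach $n$. The family consists of all the $M_b$, and the pair is $X_{h+1},X'_{h+1}$. Each member is realized by a distribution: replace each bidirected edge by a latent common parent, and choose faithful parameters (Meek, 1995).

Placing the switches first gives a common topological order. A test within a set of at most $k$ variables has $|\mathbf S|\le k-2<2p-2$, so Lemma 1(a) applies to it. This proves (i).

For (ii), suppose an algorithm makes at most $T$ tests, and draw $b$ uniformly. By averaging, we can fix the algorithm's random choices so that it still succeeds with probability at least $2/3$. Put $t=\lfloor h/r\rfloor=\lfloor(n-k-8)/(7r)\rfloor$.

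Consider a simulated run in which round $\rho$ is answered from the graph with vector $(b_1,\dots,b_{\rho t},0,\dots,0)$. Stop this run, with a fixed output, if it tries to exceed $T$ tests or $r$ rounds. Its output does not depend on $b_{h+1}$, so it is correct with probability $1/2$.

Call a test in simulated round $\rho$ *lucky* if its conditioning set closes all of the switches $(\rho-1)t+1,\dots,\rho t$ in $M_b$. The tests of that round depend only on $b_1,\dots,b_{(\rho-1)t}$. Given those bits, each test is lucky with probability $2^{-t}$. So the probability of any lucky test is at most $T2^{-t}$.

A test in round $\rho$ that is not lucky leaves open some switch $i\le\rho t$. By Lemma 1(b), its simulated answer is its true answer. Hence, if no test is lucky, the simulated and real runs coincide. It follows that $2/3\le1/2+T2^{-t}$, and so $T\ge2^t/6$. ■

**Proof of Lemma 2:** We begin with two lemmas. The first is closely related to Lemmas 3 and 4 of Claassen, *et al.* (2013).

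**Lemma 2.1:** Let $X,Y$ be a hidden pair.

(a) Neither is an ancestor of the other, and $Y$ has a spouse that is a proper ancestor of $X$.

(b) There are $W$ and $\mathbf Z$, with $|\mathbf Z|\le d$ and $X\notin\mathbf Z\cup\{W\}$, such that $\mathbf Z$ separates $W$ and $Y$ but $\mathbf Z\cup\{X\}$ does not.

*Proof:* By Fact 2, $|D(Y,X)|>d+1$, so $D(Y,X)$ contains a vertex not adjacent to $Y$. If $X\in an(Y)$, then $an(X,Y)$ contains no child or spouse of $Y$. In that case $D(Y,X)$ is just the set of parents of $Y$, a contradiction. By symmetry, $Y\notin an(X)$ as well.

Thus $Y$ has no child in $an(X,Y)$, and a collider path from $Y$ to a nonadjacent member of $D(Y,X)$ begins with a spouse of $Y$. That spouse is not an ancestor of $Y$ and is not $X$, so it is a proper ancestor of $X$. This proves (a).

Take a topological order of $M$ that begins with $an(Y)$. Let $W$ be the first member of $D(Y,X)$ not adjacent to $Y$, and let $\mathbf Z=D(Y,W)$. Then $\mathbf Z$ separates $W$ and $Y$. Also $\mathbf Z\cup\{W\}\subseteq D(Y,X)$, so this set omits $X$.

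If $W\in an(Y)$, then $\mathbf Z$ is the set of parents of $Y$. Otherwise every member of $\mathbf Z$ precedes $W$, and so is adjacent to $Y$. In both cases $|\mathbf Z|\le d$.

Finally, some collider path joins $Y$ to $W$ within $an(X,Y)$. By Fact 1, they are connected given $\mathbf Z\cup\{X\}$. *End of proof of Lemma 2.1*

Form $M^+$ from $M$ by adding a bidirected edge for each hidden pair. The next lemma adapts to MAGs the closure construction that Kocaoglu (2023) gives for DAGs (see also Spirtes, 2001).

**Lemma 2.2:** $M^+$ is a MAG with the same first-round answers as $M$. In its PAG $P^+$, each hidden pair is joined by a bidirected edge.

*Proof:* By Lemma 2.1(a), $M^+$ is ancestral. Connecting paths in $M$ remain connecting in $M^+$.

Conversely, take a connecting path in $M^+$ given $\mathbf S$, with $|\mathbf S|\le d+1$, and consider an added edge $X\leftrightarrow Y$ on it. Let $\mathbf S'$ be $\mathbf S$ without $X$, $Y$, and their descendants. Since the pair is hidden, some path $\sigma$ in $M$ connects it given $\mathbf S'$.

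No proper descendant of $X$ or $Y$ is in $an(\mathbf S'\cup\{X,Y\})$, so none is on $\sigma$. Hence $\sigma$ has arrowheads at both ends, and its non-colliders are outside $\mathbf S$. Its colliders are in $an(\mathbf S)$. Substituting such a path for each added edge gives a walk in $M$ that satisfies Fact 1. So the first-round answers agree, and in particular every nonadjacent pair of $M^+$ can be separated.

The two statements of Lemma 2.1(b) are first-round answers, so they hold in every MAG equivalent to $M^+$. By (1a), $X$ is not an ancestor of $Y$ in any of these MAGs. The same holds with $X$ and $Y$ exchanged. *End of proof of Lemma 2.2*

By Fact 3, we can compute $P^+$ from the first round. Let $C$ be the set of arcs that it allows. Part (a) of Lemma 2 follows from Lemma 2.2.

Let $\mathbf V_0$ be the set of vertices at which $P^+$ has no arrowhead. It meets no hidden pair. Suppose $(U,W)\in C$ and $W\in\mathbf V_0$. Their edge has no arrowhead, so it has two circles. By Fact 4(a), an arrowhead at $U$ would give one at $W$. Hence $U\in\mathbf V_0$.

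Build the chain by adding the remaining strongly connected components of $C$ one at a time, in topological order. This gives (b). It remains to show that each added component $\mathbf B$ has at most $d$ vertices.

By Fact 4(c), no edge within $\mathbf B$ has an arrowhead, so all such edges have two circles. Since $\mathbf B$ is outside $\mathbf V_0$, some outside vertex has an edge into $\mathbf B$ in $P^+$. Let $Z$ be the first such vertex in a topological order of $M$. By Fact 4(a), $Z\mathrel{*\!\!\to}W$ for every $W\in\mathbf B$.

Suppose one of these pairs $Z,W$ is hidden. By Lemma 2.1(a), $W$ has a spouse $U$ in $M$ that is a proper ancestor of $Z$. In $P^+$, the mark at $W$ on their edge is not a tail, and by the choice of $Z$ it is not an arrowhead. It is therefore a circle, and Fact 4(a) gives $Z\mathrel{*\!\!\to}U$. This is impossible, because $U\in an(Z)$ and $M^+$ is ancestral.

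So $Z$ is adjacent in $M$ to every member of $\mathbf B$, and $|\mathbf B|\le d$. ■

**Proof of Lemma 3:** Write $\mathbf S=\mathbf S_\omega(X,Y)$. Let $\mathbf Z=an(X,Y)\setminus\{X,Y\}$, which separates $X$ and $Y$ by Fact 2.

Add the members of $\mathbf S$ to $\mathbf Z$ in order of their distance to $\{X,Y\}$ along $\omega$. Each added $U$ has an allowed arc to some $W$ that is in $\{X,Y\}$ or already in the set. Some equivalent MAG therefore has $U\to W$, and (1a) in that MAG shows that separation is preserved. Hence $\mathbf Z\cup\mathbf S$ separates $X$ and $Y$. In case (a) we have $\mathbf Z\subseteq\mathbf S$, and we are done.

In case (b), suppose that $\mathbf S$ does not separate $X$ and $Y$, and take the path from Fact 5. Since $\omega$ contains the directed edges of $P$, every collider on this path is in $\mathbf S$.

Each definite non-collider has an arc of $\omega$ to one of its neighbors on the path. There are no opposite arcs, so following these arcs moves along the path in one direction until we reach a collider or an endpoint. Each non-collider would therefore be in $\mathbf S$, contrary to Fact 5.

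So the path is a collider path with its interior in $\mathbf S$. It then connects $X$ and $Y$ given $\mathbf Z\cup\mathbf S$, a contradiction. ■

**Proof of Lemma 4:** Let $\mathbf B=\mathbf V_{i+1}\setminus\mathbf V_i$. The PAG $P_i$ gives the adjacencies within $\mathbf V_i$ and, by Lemma 3(a), separating sets for its nonadjacent pairs. Enumerate the $O(n^{d^2})$ ways of adding adjacencies that meet $\mathbf B$ while keeping the degree at most $d$.

In each question described in Fact 3, the vertices $A,B,U$ are within distance three of one another. For each choice of adjacencies, the number of possible questions with $A$ or $B$ in $\mathbf B$ is therefore bounded in terms of $d$. Enumerate all ways of answering them.

For each combined guess, run the orientation rules, abandoning any run that fails or exceeds the polynomial time bound. For each resulting graph and each pair $X,Y$ in $\mathbf V_{i+1}$, list the test given $\mathbf S_\omega(X,Y)$, where $\omega$ is the set of arcs that the graph allows.

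The correct guess produces $P_{i+1}$. By Lemma 3(a), the list therefore includes a separating test for every nonadjacent pair in $\mathbf V_{i+1}$. No adjacent pair is ever separated. The answers thus give the true adjacencies and separating sets, and Fact 3 gives $P_{i+1}$. ■

**Proof of Theorem 2:** If $r\le2$, run all of the at most $n^22^n$ tests at once. Otherwise, put

$$q=\min\{\lfloor(r-1)/2\rfloor,\ dn\},\qquad t=\lceil dn/q\rceil\le 4dn/r+1 .$$

Run Speculative FCI, reporting failure if it has not finished after $q$ stages. This uses at most $1+2q\le r$ rounds.

*Correctness.* No hidden pair meets $\mathbf V_0$. By (1b), each nonadjacent pair in $\mathbf V_0$ is separated in the first round by a subset of $\mathbf V_0$. So Fact 3 gives $P_0$. Each later $P_{i+1}$ is computed from the answers to $\mathbf{Next}(P_i)$, and is correct by Lemma 4 and induction.

*Progress.* The sets $\Omega_0\supseteq\Omega_1\supseteq\cdots$ are nonempty, since the set of directed edges of $M$ belongs to each. By Lemma 2(a), $|\Omega_0|\le2^{dn}$.

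Suppose $\omega\in\Omega_j$ and $l\le j<m$. By Lemma 2(b), for $X,Y\in\mathbf V_l$ the set $\mathbf S_\omega(X,Y)$ depends only on the restriction of $\omega$ to $\mathbf V_l$. Lemma 3(b) and Fact 3 then give $P_l^\omega=P_l$.

Consider a stage that starts at index $i$. Let $j$ be the largest index with $i\le j<m$ and $|\Omega_j|\ge2^{-t}|\Omega_i|$. The probability that no sample lies in $\Omega_j$ is at most

$$(1-2^{-t})^{2dn\cdot2^t}\le e^{-2dn}.$$

If some sample does lie there, then step 2e reaches an index $i'\ge j+1$. Either $i'=m$, or $|\Omega_{i'}|<2^{-t}|\Omega_i|$. The second outcome cannot occur $q$ times, since that would leave fewer than $2^{dn-qt}\le1$ members. So the probability of failure is at most $qe^{-2dn}\le2^{-n}$.

*Cost.* Each sample leads to polynomially many tests and polynomial work. As in Lemma 4, we abandon any computation on an incorrect graph that fails or exceeds its time bound.

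It remains to sample from $\Omega_i$. Describe $\omega$ by giving the set of arcs that leave each vertex, which has at most $2^d$ values. The first two conditions for fitting restrict these values one vertex at a time. The ban on opposite arcs links only vertices joined in $P^+$ by an edge with two circles.

By Fact 4(b) and Lemma 2(a), those edges form a chordal graph of degree at most $d$, so its cliques have at most $d+1$ vertices. Standard dynamic programming on its junction tree counts the solutions, and samples one uniformly, in polynomial time. The total cost is $2^t\,\mathrm{poly}(n)$. ■

**Proof of Corollary 1:** Apply Theorem 1 with $k=\max\{2,\lfloor(1-\varepsilon)n\rfloor\}$. An $r$-round algorithm with $T$ tests then has $\log T\ge\Omega(n/r)-O(1)$, which gives both lower bounds. Theorem 2 achieves $\log T\le4dn/r+O(\log n)$ without prior learning, which gives both upper bounds. ■

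**Proof of Theorem 3:** Run the first round with $d=3$ and compute $P^+$. By Facts 2 and 3, it is enough to list polynomially many sets that include $D(X,Y)$ for every hidden pair $X,Y$. The second round then tests every pair against every listed set that omits it.

Let $X,Y$ be hidden. Let $\mathbf K$ be the set of vertices joined to $X$ by bidirected paths within $an(X,Y)$, including $X$ itself. By Fact 2, $Y\notin\mathbf K$. By Lemma 2.1(a), $X$ has no child in $an(X,Y)$. So $D(X,Y)$ consists of $\mathbf K\setminus\{X\}$ and the parents of members of $\mathbf K$.

Every member of $\mathbf K\setminus\{X\}$ has a child, and hence at most two spouses. Thus $\mathbf K$ is covered by at most three bidirected paths starting at $X$. An interior vertex of one of these paths has two spouses and a child, and so has no parent. By Lemma 2.1(a), it belongs to no hidden pair, so its neighbors in $M^+$ are just those three.

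Let $W_1,W_2,W_3$ be consecutive interior vertices. The spouses of $W_1$ are its neighbors on the path, and $W_3$ has no parent, so $W_1$ and $W_3$ are nonadjacent in $M^+$. Hence $\langle W_1,W_2,W_3\rangle$ is an unshielded collider in $P^+$. It is the only one that begins with $W_1,W_2$, because the third neighbor of $W_2$ is its child.

The interior of each path can therefore be traced in $P^+$ from its first two vertices and its length, which leaves $O(n^3)$ possibilities. Besides these interiors, $D(X,Y)$ contains only the last vertex of each path, at most one parent of each such vertex, and the parents of $X$. It is thus the union of at most three traced sequences and at most nine other vertices. All such unions can be listed in polynomial time. ■
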